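# A Classification of Robust Attitude Estimation Losses with Exact Weight-Independent Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least squares attitude estimation has an exact semidefinite relaxation. This paper studies which robust estimators share that property. We call a relaxation exact if one feasible set, of any finite size and depending arbitrarily on the vector data, gives zero gap for all non-negative weights and all linear regularization terms. For a nondecreasing lower semicontinuous loss of the squared residual, we prove that every list of vector pairs, of arbitrary lengths, has an exact relaxation if and only if the loss is concave and piecewise affine. Truncated least squares qualifies, while the Huber, unsquared, Geman–McClure, Tukey and maximum consensus losses do not. We then consider min-max estimation. For every compact semialgebraic error set with more than one point, some choice of vectors and sensor orientations has no exact relaxation. For the box model of Ahmed, Kerrigan and Jaimoukha, a single pair of unit vectors suffices, with finitely many exceptions, whenever the positive error bounds are small enough. Finally, we give an inequality under which a $4\times4$ relaxation solves the min-max problem itself. For the box model, no relaxation of any size remains exact if this inequality is loosened by a fixed fraction of the norm of the regularizer.

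**Index Terms**

Attitude estimation, robust losses, min-max estimation, semidefinite relaxation, sums of squares

## I. Introduction

The attitude of a rigid body is commonly found by aligning measured vectors with their known values in a reference frame. With a least squares cost this is Wahba's problem [2]. It reduces to an eigenvalue problem [3] or, equivalently, to a semidefinite program over the convex hull of the rotation group [4]. The resulting semidefinite relaxation (SDR) has no gap, whatever the data and the weights.

Two lines of work seek the same guarantee for robust estimators. The first concerns bounded errors. Ahmed, Kerrigan and Jaimoukha [1] minimize the worst cost over boxes around the vectors. They replace this cost by an upper bound, add a regularization term, and prove that an SDR of the modified problem has no gap when a certain dual matrix has a one-dimensional kernel. The original min-max problem and the case of a larger kernel are left open.

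The second line concerns outliers. Yang and Carlone [5], [6] express many robust losses as polynomial programs and find their relaxations of truncated least squares to be exact in experiments. Conditions for the success or failure of particular relaxations appear in [7]–[10]. These results do not say whether a remaining gap could always be removed by a better relaxation. For planar rotations and semialgebraic costs it can, by Scheiderer's theorem on convex hulls of curves [11].

This paper answers the question in three dimensions, for relaxations whose feasible set may depend on the vectors but not on the weights or the regularizer. Among nondecreasing lower semicontinuous losses of the squared residual, only the concave piecewise affine ones always have an exact SDR (Theorem 1). No compact semialgebraic error set other than a point always has one (Theorem 2). These two theorems allow vectors of unequal lengths, and the second also allows the sensor orientations to be chosen. For the model of [1] with small boxes, one pair of unit vectors is enough, apart from finitely many pairs (Theorem 3). We also give a condition for exactness of the $4\times4$ relaxation and show that larger relaxations cannot improve on it by a fixed relative margin (Theorem 4).

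The starting point is Scheiderer's necessary condition for semidefinite representability [12], which is related to the factorization theorem of [13]. We use it with semialgebraic functions, as in [14]. Our treatment of smooth costs is a perturbed form of Scheiderer's argument. That argument does not apply to boxes, because the worst-case cost is piecewise affine in the rotation. For such costs we give a second obstruction, located on a non-planar curve along which affine pieces meet. It uses a polynomial that is not a sum of squares after any power substitution, a device due in another setting to Bodirsky, Kummer and Thom [15].

*Notation:* We write $\langle A,B\rangle=\mathrm{tr}(A^TB)$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|\cdot\|_2$ is the spectral norm. The standard basis vectors are $e_j$, and $a_+=\max\{a,0\}$. For a space $\mathcal U$ of functions, $\Sigma\mathcal U^2$ is the set of sums of squares of its elements.

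## II. Classical Attitude Estimation

Given body vectors $b_i$, reference vectors $r_i$ and weights $w_i\ge0$, Wahba's problem is to minimize $\frac12\sum_i w_i\|b_i-Cr_i\|^2$ over $C\in SO(3)$. Since $\|Cr_i\|=\|r_i\|$, this cost is affine in $C$. A unit quaternion $q=(\mathbf q,q_4)\in S^3$ represents the rotation

$$C(q)=(q_4^2-\mathbf q^T\mathbf q)I_3+2\mathbf q\mathbf q^T-2q_4[\mathbf q]_\times ,\tag{1}$$

where $[\mathbf q]_\times$ is the cross product matrix. Davenport's symmetric matrix $K(M)$ is defined by $\langle M,C(q)\rangle=q^TK(M)q$.

We identify functions on $SO(3)$ with even functions on $S^3$. The affine functions of $C$ are then exactly the quadratic forms in $q$. The changes of frame $C\mapsto ACA'$, with $A,A'\in SO(3)$, act on $q$ as the group $SO(4)$. We call $\varphi(ACA')$ a *translate* of $\varphi(C)$.

The spaces $\mathcal H_k$ of spherical harmonics of degree $k$ on $S^3$ are irreducible and pairwise inequivalent under $SO(4)$. The quadratic forms make up $\mathcal H_0\oplus\mathcal H_2$, and the quartic forms make up $\mathcal H_0\oplus\mathcal H_2\oplus\mathcal H_4$.

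## III. Robust Problem Description

### A. Cost Models

Let $\varphi_1,\dots,\varphi_n$ be bounded lower semicontinuous functions on $SO(3)$. For $\theta=(w,P)\in\mathbb R^n_+\times\mathbb R^{3\times3}$, put

$$J_\theta(C)=\sum_{i=1}^n w_i\varphi_i(C)-\langle P,C\rangle,\qquad \nu_\theta=\min_{C\in SO(3)}J_\theta(C).\tag{2}$$

The matrix $P$ represents a prior or some error-free vectors. Up to a constant, the regularization term $-\eta q_4^2$ of [1] is the case $P=\eta I_3/4$.

A *loss* $\rho$ gives the terms

$$\varphi_i(C)=\rho\big(\|b_i-Cr_i\|^2\big).\tag{3}$$

Compact error sets $U_i,U_i'\subset\mathbb R^3$ give the *min-max* terms

$$\varphi_i(C)=\max_{\delta\in U_i,\ \delta'\in U_i'}\tfrac12\|b_i+\delta-C(r_i+\delta')\|^2 .\tag{4}$$

The *box model* of [1] has $U_i=[-\gamma_{bi},\gamma_{bi}]^3$ and $U_i'=[-\gamma_{ri},\gamma_{ri}]^3$. Up to a constant, the upper bound minimized in [1] has the terms

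$$\varphi_i(C)=\tfrac12\|b_i-Cr_i\|^2+\gamma_{bi}\|b_i-Cr_i\|_1+\gamma_{ri}\|r_i-C^Tb_i\|_1 .\tag{5}$$

### B. Exact Relaxations

**Definition 1.** An *SDR* of (2) consists of a set $\mathcal X$ of positive semidefinite matrices defined by affine equations, a map $C\mapsto X(C)\in\mathcal X$, and affine functions $c_\theta$ such that $c_\theta(X(C))=J_\theta(C)$ on $SO(3)$. It is *exact on* a parameter set $\Theta$ if $\inf_{\mathcal X}c_\theta=\nu_\theta$ for all $\theta\in\Theta$. It is *exact* if this holds for all $\theta$.

No bound is placed on the matrix size, and no regularity is required of $X(C)$ or of $\theta\mapsto c_\theta$. The set $\mathcal X$ may depend on the vectors and error bounds in any way. Some independence from $\theta$ is needed, since otherwise the optimal value could be written into the constraints.

The definition covers the conic dual of the program in [1], once the weights are scaled out of its auxiliary variables. It also covers every fixed order of the moment hierarchy for polynomial reformulations of the kind in [6].

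### C. A Sum of Squares Test

We use two standard facts [16]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function is analytic outside a closed semialgebraic set of lower dimension. Part (a) below adapts [12, Prop. 3.2].

**Lemma 1.**

(a) Suppose that the $\varphi_i$ are semialgebraic and that some SDR is exact on $\Theta$. Then there is a finite-dimensional space $\mathcal U$ of bounded semialgebraic functions on $SO(3)$ such that $J_\theta-c\in\Sigma\mathcal U^2$ for all $\theta\in\Theta$ and $c\le\nu_\theta$.

(b) If an exact SDR exists, then every $\varphi_i$ is semialgebraic.

*Proof:* After restricting the matrices to the span of their ranges, we may assume that $\mathcal X$ contains a positive definite matrix. Strong duality gives $Z_\theta\succeq0$ with $c_\theta(X)-\nu_\theta=\langle Z_\theta,X\rangle$ on $\mathcal X$. Let $\mathcal S$ be the set of $(C,y,X)$ with $C\in SO(3)$, $y\in\mathbb R^n$, $X\succeq0$ and

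$$w^Ty-\langle P,C\rangle-\nu_\theta=\langle Z_\theta,X\rangle\quad\text{for all }\theta\in\Theta .$$

Finitely many of these affine equations imply the rest, so $\mathcal S$ is semialgebraic. It contains $(C,\varphi(C),X(C))$, where $\varphi=(\varphi_1,\dots,\varphi_n)$.

For (a), choose a semialgebraic $A(C)$ with $(C,\varphi(C),A(C))\in\mathcal S$. Then

$$J_\theta(C)-\nu_\theta=\|A(C)^{1/2}Z_\theta^{1/2}\|^2 .$$

The entries of this matrix product are bounded because $J_\theta$ is bounded. Take for $\mathcal U$ the bounded functions in the span of $1$ and the entries of $A^{1/2}$.

For (b), let $(C,y,X)\in\mathcal S$. The parameter $\theta=(e_i,tC)$ gives

$$y_i\ge\min_{C'\in SO(3)}\left\{\varphi_i(C')+\tfrac t2\|C-C'\|^2\right\}.$$

By lower semicontinuity, the right side tends to $\varphi_i(C)$ as $t\to\infty$. Hence $\varphi_i(C)=\min\{y_i:(C,y,X)\in\mathcal S\}$, which is semialgebraic. ■

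**Lemma 2.** Let $\mathcal V$ be a finite-dimensional space of analytic functions on a ball about $0\in\mathbb R^m$. Let $D_\varepsilon x=(\varepsilon^{a_1}x_1,\dots,\varepsilon^{a_m}x_m)$ with all $a_j>0$. If $F_\varepsilon\in\Sigma\mathcal V^2$ and $F_\varepsilon\circ D_\varepsilon\to F$ pointwise along a sequence $\varepsilon\to0$, then $F$ is a sum of squares of polynomials.

*Proof:* Give $x_j$ the weight $a_j$. By Gaussian elimination, $\mathcal V$ has a basis $u_l$ whose Taylor parts $p_l$ of lowest weight $d_l$ are linearly independent. The vector $u^\varepsilon$ with entries $\varepsilon^{-d_l}u_l\circ D_\varepsilon$ tends pointwise to $p=(p_l)$.

Write $F_\varepsilon\circ D_\varepsilon=(u^\varepsilon)^TG_\varepsilon u^\varepsilon$ with $G_\varepsilon\succeq0$. Evaluation at points where the vectors $p(x)$ form a basis shows that $G_\varepsilon$ is bounded. A limit point $G\succeq0$ gives $F=p^TGp$. ■

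## IV. Two Obstructions to Semidefinite Relaxation

### A. Curved Costs

**Lemma 3.** Let $\varphi$ be a semialgebraic $C^5$ function on $SO(3)$ with nonzero components in $\mathcal H_2$ and $\mathcal H_4$. For some finite list of translates of $\varphi$, no SDR is exact on the parameters with $P=0$.

*Proof:* Let $\mathcal C$ consist of all constants plus non-negative combinations of translates of $\varphi$. Its $C^5$ closure contains $\int_{SO(4)}a(T)\,\varphi\circ T\,dT$ for every continuous $a$. For $a\ge0$ this follows from Riemann sums, and adding a constant to $a$ changes the integral only by a constant function.

These integrals form an invariant linear space. Taking characters for $a$ shows that it contains the components of $\varphi$. By irreducibility, the closure of $\mathcal C$ contains every quartic form.

Fix a basis $f_1,\dots,f_{35}$ of the quartic forms and a small $\eta>0$. Choose $f_j^\pm\in\mathcal C$ within $\eta$ of $\pm f_j$ in the $C^5$ norm. The translates used in these functions form our list. For $c\in[-1,1]^{35}$, the function

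$$F_c=\tfrac12\sum_j\left[(1+c_j)f_j^++(1-c_j)f_j^-\right]$$

is some $J_{(w,0)}$ plus a constant. It lies within $35\eta$ of $\sum_jc_jf_j$.

By Hilbert's theorem [17] and the closedness of the cone of sums of squares, there is a positive definite quartic form $p$ in four variables that is not a sum of squares. Let $\xi_0,\dots,\xi_3$ be any orthonormal coordinates of $q$, and let $q_0$ be the point $\xi=(1,0,0,0)$. For $0<\varepsilon\le1$, put

$$p_\varepsilon=p(\varepsilon\xi_0,\xi_1,\xi_2,\xi_3),\qquad R^2=\xi_1^2+\xi_2^2+\xi_3^2 .$$

Scale $p$ so that all these forms have coefficients in $[-\frac12,\frac12]$ in the basis $f_j$. Then $p_\varepsilon\ge\mu R^4$ for a fixed $\mu>0$.

Taking the Taylor polynomial of order four at $q_0\in S^3$ is an isomorphism from the quartic forms to the polynomials of degree at most four in three variables. Requiring $F_c$ and $p_\varepsilon$ to have the same Taylor polynomial is thus an $O(\eta)$ perturbation of an invertible linear system for $c$. For small $\eta$, its solution lies in $[-1,1]^{35}$ and satisfies $\|F_c-p_\varepsilon\|_{C^5}=O(\eta)$, uniformly in $\varepsilon$ and the coordinates. Both functions are even, so Taylor's theorem gives

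$$|F_c-p_\varepsilon|\le O(\eta)R^5\quad\text{on }S^3 .$$

Fix $\eta$ small enough that this always implies $F_c\ge0$.

Suppose that an SDR is exact for $P=0$. By Lemma 1, all these $F_c$ belong to one cone $\Sigma\mathcal U^2$. Choose $q_0$ where all functions in $\mathcal U$ are analytic, and use the chart $\xi=(1,x)/\sqrt{1+\|x\|^2}$. With $c=c(\varepsilon)$ as above, $\varepsilon^{-4}F_c(\varepsilon x)\to p(1,x)$. Lemma 2 makes $p(1,x)$, and hence $p$, a sum of squares. This is a contradiction. ■

**Corollary 1.** Let $\Psi$ be semialgebraic and analytic near $y_0\in\mathbb R^3$. Suppose that $\nabla\Psi(y_0)\ne0$ and that $\nabla^2\Psi(y_0)$ is not a multiple of $I_3$. Then Lemma 3 applies to $\varphi(C)=\Psi(y_0-\varepsilon Ce_3)$ for all small $\varepsilon>0$.

*Proof:* We have

$$\varphi=\Psi(y_0)-\varepsilon\nabla\Psi(y_0)^TCe_3+\tfrac{\varepsilon^2}2(Ce_3)^T\nabla^2\Psi(y_0)\,Ce_3+O(\varepsilon^3).$$

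The first-order term is a nonzero element of $\mathcal H_2$. The second-order term is a quartic form in $q$. If it were affine in $C$, averaging over rotations about $e_3$ would make it affine in $Ce_3$. Being even in $Ce_3$, it would then be constant, contrary to the assumption. It therefore has a nonzero component in $\mathcal H_4$. ■

### B. Costs with an Edge

The second obstruction rests on the strictly convex quadratic

$$f(x,y,z)=(z-2x)^2+(x-y)^2+y^2-4y+2z .$$

With $k(x)=x^3-x$, direct expansion gives

$$f(x,x^2,x^3+v)=(v+k(x))^2+2(1-x)v .\tag{6}$$

**Lemma 4.** The polynomial (6) is non-negative for $v\ge0$. For no even $d\geq2$ does the substitution $v=\sigma^d$ make it a sum of squares of polynomials in $(x,\sigma)$.

*Proof:* Non-negativity is clear for $x\le1$. For $x\ge1$,

$$(v+k)^2\ge4kv=4x(x+1)(x-1)v\ge2(x-1)v .$$

Suppose that after substitution (6) equals $\|\sum_j\sigma^jp_j(x)\|^2$, with vector polynomials $p_j$. Give $x$ weight $1$ and $\sigma$ weight $3/d$. The terms of highest weight in a sum of squares cannot cancel, so $j\le d$ and $\deg p_j\le3(1-j/d)$.

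At the three roots of $k$, the polynomial is $O(\sigma^d)$. Thus $p_j$ vanishes at these roots for $j<d/2$. The degree bound gives $p_j=0$ for $0<j<d/2$, and $p_0=k(x)a$ for a constant vector $a$. Comparing coefficients of $\sigma^d$, we obtain

$$2k(x)\,a^Tp_d+\|p_{d/2}(x)\|^2=2k(x)+2(1-x).$$

Here $p_d$ is constant and $\deg p_{d/2}\le1$, so the coefficient of $x^3$ gives $a^Tp_d=1$. Then $\|p_{d/2}(x)\|^2=2(1-x)$, which is false at $x=2$. ■

Let $g_1,g_2$ be affine functions of $C$. We call a common zero on $SO(3)$ a *twisted point* if two conditions hold there:

1. The differentials of $g_1$ and $g_2$ on $SO(3)$ are independent.
2. A regular parametrization $q(t)$ of the curve $g_1=g_2=0$ has $q,q',q'',q'''$ linearly independent.

The second condition is unaffected by reparametrizing $q(t)$ or multiplying it by a nonvanishing function. By the implicit function theorem, a small perturbation of $(g_1,g_2)$ has a twisted point nearby.

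We need Puiseux's theorem with a parameter [18], in the following form. Let $u(t,g)$ be bounded and semialgebraic for $t$ in an interval and small $g>0$. Then there is an integer $d\ge1$ such that, near all but finitely many points $(t_0,0)$, the function $u(t,\sigma^d)$, $\sigma>0$, extends analytically in $(t,\sigma)$. Every multiple of $d$ has the same property.

**Lemma 5.** Let $\Pi\ge0$ be a function on $SO(3)$. Suppose that near a twisted point of $(g_1,g_2)$, for some $\mu>0$,

$$\Pi=0\ \text{ on }\{g_1=0,\ g_2\ge0\},\qquad \Pi\ge\mu\big(|g_1|+(-g_2)_+\big).\tag{7}$$

Let $\mathcal U$ be a finite-dimensional space of bounded semialgebraic functions. Then there are a nonzero linear form $m(q)$ and quadratic forms $h_\varepsilon\to m^2$ such that, for each $\tau>0$ and all sufficiently small $\varepsilon>0$,

$$F_\varepsilon-\inf F_\varepsilon\notin\Sigma\mathcal U^2,\qquad\text{where }F_\varepsilon=\Pi+\tau h_\varepsilon .$$

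In particular, (2) has no exact SDR if $\Pi-\sum_iw_i\varphi_i$ is affine for some $w\ge0$.

*Proof:*

*Step 1: Choice of a point.* Choose an affine function $t$ of $C$ so that $(t,g_1,g_2)$ are local coordinates. Parametrize the curve $g_1=g_2=0$ by unit quaternions $q(t)$. Let $G$ be the symmetric bilinear form of $g_1$. Along the curve,

$$G(q,q)=G(q,q')=0,\qquad G(q,q'')=-G(q',q').$$

If $G(q,q'')$ vanished on an interval, differentiation would give $G(q',q'')=0$ and $G(q,q''')=0$. Then $G(q,\cdot)=0$, contrary to $dg_1\ne0$.

We may therefore move to a nearby twisted point, labelled $t=0$, where $G(q,q'')\neq0$. We may also require that Puiseux's theorem applies there, with one even $d$, to the restrictions of all $u\in\mathcal U$ to $\{g_1=0,\ g_2>0\}$.

*Step 2: Coordinates.* At this point take the basis

$$q,\quad q',\quad q''/2,\quad q'''/6-\lambda q'',$$

with $\lambda$ chosen so that $G(q,\cdot)$ vanishes on the last vector. Let $\xi_0,\dots,\xi_3$ be the corresponding coordinates, and put $(x,y,z)=(\xi_1,\xi_2,\xi_3)/\xi_0$. The curve becomes

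$$y=x^2+O(x^3),\qquad z=\zeta(x)=x^3+O(x^4).$$

The surface $g_1=0$ is tangent to $y=0$ and contains the curve. It is therefore an analytic graph $y=Y(x,z)$ with

$$Y(x,z)=x^2+O(|x|^3+|xz|+z^2).$$

On this surface, $g_2$ is $z-\zeta(x)$ times a nonvanishing analytic factor. Reversing $t$ changes the sign of $z-\zeta(x)$, so we may assume that the factor is positive. Near the origin, (7) now gives

$$\Pi\ge\mu'\big(|y-Y(x,z)|+(\zeta(x)-z)_+\big)\tag{8}$$

for some $\mu'>0$.

Parametrize the half-surface $\{g_1=0,\ g_2>0\}$ by $z=\zeta(x)+\sigma^d$, $\sigma>0$. Both $t$ and $g_2^{1/d}$ extend analytically in $(x,\sigma)$. Hence the functions in $\mathcal U$, restricted to the half-surface, extend analytically to a ball about $(x,\sigma)=(0,0)$.

*Step 3: The test functions.* Define the quadratic forms

$$h_\varepsilon=\varepsilon^6\xi_0^2\,f(x/\varepsilon,\ y/\varepsilon^2,\ z/\varepsilon^3).$$

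They tend to $\xi_3^2$, so we take $m=\xi_3$. We claim that $\inf F_\varepsilon=o(\varepsilon^6)$. The infimum is at most $0$, since $F_\varepsilon$ vanishes at the origin.

Consider a point where $F_\varepsilon<0$, so that $h_\varepsilon<0$. Since $f$ is strictly convex, $\xi_0\ne0$, and the rescaled point

$$(\bar x,\bar y,\bar z)=(x/\varepsilon,\ y/\varepsilon^2,\ z/\varepsilon^3)$$

lies in the bounded ellipsoid $\{f<0\}$. Thus (8) applies for small $\varepsilon$, and $\Pi\le\tau|h_\varepsilon|=O(\varepsilon^6)$. It follows that $\bar y=\bar x^2+o(1)$ and $\bar z\ge\bar x^3-o(1)$, uniformly over such points. Lemma 4 and uniform continuity give $f(\bar x,\bar y,\bar z)\ge-o(1)$, which proves the claim.

*Step 4: The limit.* On the half-surface, $F_\varepsilon=\tau h_\varepsilon$, which is analytic in $(x,\sigma)$. By Step 3,

$$\varepsilon^{-6}\big(F_\varepsilon-\inf F_\varepsilon\big)(\varepsilon x,\ \varepsilon^{3/d}\sigma)\longrightarrow\tau f(x,x^2,x^3+\sigma^d).$$

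Suppose that $F_\varepsilon-\inf F_\varepsilon\in\Sigma\mathcal U^2$ along a sequence $\varepsilon\to0$. These identities continue analytically to the ball of Step 2. Lemma 2 then makes the limit a sum of squares, contradicting Lemma 4.

Finally, if $\Pi-\sum_iw_i\varphi_i$ is affine, then each $F_\varepsilon$ is some $J_\theta$ plus a constant. The last assertion follows from Lemma 1. ■

The next lemma shows that one vector pair already produces twisted points.

**Lemma 6.** Let $a,a',b,r$ be unit vectors such that $|a^Tb|$ and $|a'^Tr|$ are distinct and less than $1$. Put

$$g_1=a^T(b-Cr),\qquad g_2=a'^T(r-C^Tb).\tag{9}$$

There is an analytic arc of twisted points of $(g_1,g_2)$ on which none of $Cr$, $C^Tb$ and $a^TCa'$ is constant.

*Proof:* Change frames so that $b=r=e_3$, $a=(\sin\phi,0,\cos\phi)$ and $a'=(\sin\psi,0,\cos\psi)$, with $\phi,\psi\in(0,\pi)$. By (1),

$$\begin{aligned}g_1&=2\cos\phi\,(q_1^2+q_2^2)-2\sin\phi\,(q_1q_3-q_2q_4),\\ g_2&=2\cos\psi\,(q_1^2+q_2^2)-2\sin\psi\,(q_1q_3+q_2q_4).\end{aligned}$$

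These forms have the same span as

$$q_1q_3-\alpha(q_1^2+q_2^2),\qquad q_2q_4-\beta(q_1^2+q_2^2),$$

where $2\alpha=\cot\psi+\cot\phi\neq0$ and $2\beta=\cot\psi-\cot\phi\ne0$. Both vanish on

$$q(t)=\big(t,\ t^2,\ \alpha t(1+t^2),\ \beta(1+t^2)\big).$$

The four entries form a basis of the polynomials of degree at most three, so $q,q',q'',q'''$ are independent. The Jacobian of the two forms with respect to $(q_3,q_4)$ is $\mathrm{diag}(t,t^2)$. Their differentials annihilate $q(t)$, so they remain independent on the sphere for $t>0$. Every $t>0$ thus gives a twisted point.

As $t\to0$ and $t\to\infty$, the rotation tends to $I_3$ and $\mathrm{diag}(-1,-1,1)$, respectively. The corresponding values of $a^TCa'$ are $\cos(\phi-\psi)$ and $\cos(\phi+\psi)$, which differ. Also $C_{33}<1$ for $t>0$, so $Cr$ and $C^Tb$ are not constant. ■

## V. Existence of Exact Relaxations

Each function in (9) has the form $c-u^TCu'$ with unit vectors $u,u'$. In the next two proofs, $(g_1,g_2)$ is any fixed pair given by Lemma 6.

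### A. Robust Losses

**Theorem 1.** Let $\rho:[0,\infty)\to\mathbb R$ be nondecreasing and lower semicontinuous. The following are equivalent.

(i) For every finite list of pairs $b_i,r_i\in\mathbb R^3$, problem (2) with the terms (3) has an exact SDR.

(ii) The loss $\rho$ is concave and piecewise affine, with finitely many pieces on each bounded interval. A jump at $0$ is allowed.

In case (ii), if $L$ pieces cover the range of the squared residuals, then $O(n^3L^3)$ blocks of size $4\times4$ suffice.

*Proof:* Assume (i). Lemma 1(b), applied to one pair with $\|b\|=\|r\|=R$, shows that $\rho$ is semialgebraic on $[0,4R^2]$ for every $R$. It is therefore analytic outside a locally finite set.

Suppose that $\rho''$ is not identically zero there. Choose an analytic point $s_0>0$ at which $\rho'$ and $\rho''$ are both nonzero. At a point with $\|y_0\|^2=s_0$, the function $\Psi(y)=\rho(\|y\|^2)$ has a nonzero gradient and the Hessian

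$$2\rho'(s_0)I_3+4\rho''(s_0)y_0y_0^T .$$

Translates of terms (3) are again of the form (3), so Corollary 1 contradicts (i). Hence $\rho$ is piecewise affine.

Suppose that $\rho$ is not concave. Then it has an upward jump or an increase of slope at some $s_0>0$. The hypotheses make $\rho$ left continuous. Near $s_0$ we can therefore write $\rho(s)$ as an affine function plus $\pi(s_0-s)$, where, for some $\mu>0$,

$$\pi(g)=0\quad(g\ge0),\qquad\pi(g)\ge2\mu|g|\quad(g<0).$$

For $g=c-u^TCu'$ and small $\varepsilon>0$, choose $\beta$ near $\sqrt{s_0}$ with $s_0-\beta^2-\varepsilon^2=2\beta\varepsilon c$. The pair $b=-\beta u$, $r=\varepsilon u'$ satisfies

$$s_0-\|b-Cr\|^2=2\beta\varepsilon\,g(C).$$

Do this for $g_1$ and $g_2$. For some $\lambda_1,\lambda_2>0$, the sum of the two terms differs by an affine function from

$$\Pi=\pi(\lambda_1g_1)+\mu\lambda_1g_1+\pi(\lambda_2g_2).$$

This function is non-negative and satisfies (7). Lemma 5 contradicts (i), so (ii) holds.

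For the converse we combine the enumeration of inlier sets [19] with a disjunctive formulation [20]. Write $\|b_i-C(q)r_i\|^2=q^TS_iq$ with $S_i\succeq0$. Let $\alpha_ls+\beta_l$, $1\le l\le L$, be the pieces of $\rho$ for $s>0$, and put $(\alpha_0,\beta_0)=(0,\rho(0))$.

Label each rotation by $\ell\in\{0,\dots,L\}^n$, where $\ell_i$ records the piece containing its $i$th squared residual and $\ell_i=0$ records a zero residual. The label is determined by the signs of $O(nL)$ quadratic forms. Since $N$ quadratic forms have $O(N^3)$ sign patterns on $S^3$ [21], only $O(n^3L^3)$ labels occur.

Take a block $X_\ell\succeq0$ for each such label. Impose $\sum_\ell\mathrm{tr}X_\ell=1$, and $\langle S_i,X_\ell\rangle=0$ whenever $\ell_i=0$. Minimize

$$\sum_\ell\Big\langle\sum_iw_i(\alpha_{\ell_i}S_i+\beta_{\ell_i}I_4)-K(P),\ X_\ell\Big\rangle .$$

Placing $qq^T$ in the block of its label gives the value $J_\theta(C(q))$. Conversely, spectral decomposition writes any feasible point as a convex combination of feasible points with a single nonzero block $qq^T$. Each has value at least $J_\theta(C(q))$, because the pieces with $l\ge1$ majorize $\rho$ and the label $0$ forces a zero residual. The SDR is therefore exact. ■

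**Remark 1.** Condition (ii) holds for least squares and for truncated least squares, $\rho(s)=\min\{s,c\}$. It fails for the unsquared loss $\sqrt s$, for the Huber, Cauchy, Geman–McClure and Tukey losses, and for maximum consensus with a positive threshold. For each of these, some fixed list of vectors defeats every SDR.

### B. General Error Sets

Suppose that the reference vectors are exact and that each sensor has the error set $U$ in its own frame.

**Theorem 2.** Let $U\subset\mathbb R^3$ be compact and semialgebraic, with at least two points. There are finitely many pairs $b_i,r_i\in\mathbb R^3$ and orientations $A_i\in SO(3)$ for which problem (2), with the terms (4) and $U_i=A_iU$, $U_i'=\{0\}$, has no exact SDR. This remains true if exactness is required only for $P=0$.

*Proof:* The available terms are the functions $\Psi(b-ACr)$, with $b,r\in\mathbb R^3$ and $A\in SO(3)$, where

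$$\Psi(y)=\max_{\delta\in U}\tfrac12\|y+\delta\|^2=\tfrac12\|y\|^2+H(y),\qquad H(y)=\max_{\delta\in U}\left(\delta^Ty+\tfrac12\|\delta\|^2\right).$$

The function $H$ is convex and semialgebraic. Also $\Psi>0$, because $U$ has two points.

Where $H$ is analytic, the maximizer is $\delta=\nabla H(y)$, so $\nabla\Psi=y+\delta\ne0$. Differentiating $H=y^T\nabla H+\frac12\|\nabla H\|^2$ gives $\nabla^2H\,\nabla\Psi=0$. Thus $\nabla^2H$ is singular. If it is nonzero at some analytic point, then $\nabla^2\Psi$ is not a multiple of $I_3$ there, and Corollary 1 finishes the proof.

Otherwise $H$ is affine on each of finitely many open sets with dense union. Being convex, it is the maximum of finitely many affine functions. It is not itself affine, since then one $\delta$ would maximize for all $y$, giving $\Psi(-\delta)=0$. Hence, near some $y_0$, it equals an affine function plus $|a^T(y-y_0)|$ with $a\ne0$.

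Given $g=c-u^TCu'$, choose

$$A^Ta=\|a\|u,\qquad r=\varepsilon u',\qquad b=y_0+\varepsilon c\,a/\|a\| .$$

For small $\varepsilon>0$, the term $\Psi(b-ACr)$ equals $\varepsilon\|a\|\,|g(C)|$ plus an affine function of $C$. Two such terms, suitably weighted, produce $\Pi=|g_1|+|g_2|-g_2$ up to an affine function. This $\Pi$ satisfies (7).

It remains to remove $P$. Let $H$ be affine near $y_1$. For small $\varepsilon$, the term $\Psi(y_1-\varepsilon ACe_k)$ is a constant plus $-\varepsilon\nabla\Psi(y_1)^TACe_k$. Eighteen such terms give positive multiples of all $\pm C_{jk}$, up to constants. After adding them to the list, every function $\Pi+\tau h_\varepsilon$ is some $J_{(w,0)}$ plus a constant. Lemmas 1 and 5 complete the proof. ■

### C. The Box Model

Call a pair of unit vectors $(b,r)$ *exceptional* if both are signed coordinate vectors or both belong to $\{\pm1/\sqrt3\}^3$. There are finitely many such pairs.

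**Theorem 3.** Let $n=1$, and let $(b,r)$ be a pair of unit vectors that is not exceptional.

(a) For all sufficiently small $\gamma_b,\gamma_r>0$, the min-max problem with box errors has no exact SDR.

(b) For all $\gamma_b,\gamma_r>0$, the upper bound (5) has no exact SDR.

The same holds for any longer list containing this pair with these bounds.

*Proof:* The last statement follows by setting the other weights to zero. Since the pair is not exceptional, there are indices $j,k$ for which the components $|b_j|$ and $|r_k|$ are distinct and less than $1$. Apply Lemma 6 with $a=e_j$ and $a'=e_k$.

Along the arc, $Cr$ moves on the circle $\{x:\|x\|=1,\ x_j=b_j\}$. For $l\ne j$, at most two points of this circle satisfy $x_l=b_l$. The same reasoning applies to $C^Tb$. We can therefore choose a twisted point and a neighborhood $N$ of it on which the following have constant signs and stay away from zero:

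$$(b-Cr)_l\ \ (l\ne j),\qquad(r-C^Tb)_l\ \ (l\ne k),\qquad C_{jk}.$$

Collect the first two groups of signs in vectors $\bar\delta$ and $\bar\delta'$, with $\bar\delta_j=\bar\delta'_k=0$. Let $\omega$ be the sign of $C_{jk}$.

For (b), subtract from (5) the affine function

$$\tfrac12\|b-Cr\|^2+\gamma_b\bar\delta^T(b-Cr)+\gamma_r(\bar\delta'+e_k)^T(r-C^Tb).$$

The difference $\Pi$ is non-negative and equals $\gamma_b|g_1|+\gamma_r(|g_2|-g_2)$ on $N$. Lemma 5 applies.

For (a), the maximum in (4) is attained at vertices of the boxes. Up to an affine function, $\varphi$ is therefore

$$\max_{\delta,\delta'\in\{\pm1\}^3}\left[\gamma_b\delta^T(b-Cr)+\gamma_r\delta'^T(r-C^Tb)-\gamma_b\gamma_r\delta^TC\delta'\right].$$

On $N$, and for small bounds, a maximizer agrees with $\bar\delta$ outside position $j$ and with $\bar\delta'$ outside position $k$. Indeed, correcting any other sign increases the expression. Put

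$$G_1=g_1-\gamma_re_j^TC\bar\delta',\qquad G_2=g_2-\gamma_b\bar\delta^TCe_k .$$

For an affine function $\ell_0$, we then have

$$\varphi\ \ge\ \ell_0+\max_{s,s'=\pm1}\left[\gamma_bsG_1+\gamma_rs'G_2-\gamma_b\gamma_rss'C_{jk}\right]$$

on $SO(3)$, with equality on $N$. Define

$$\Pi=\varphi-\ell_0-\gamma_rG_2,\qquad\hat g_1=G_1-\gamma_rC_{jk},\qquad\hat g_2=G_2-\gamma_b\omega C_{jk}.$$

The choice $s'=1$ shows that $\Pi\ge\gamma_b|\hat g_1|\ge0$ everywhere. On $N$, the two choices of $s'$ give

$$\Pi=\max\{\gamma_b|\hat g_1|,\ -2\gamma_r\hat g_2+E\},\qquad E=\gamma_b\big(|\hat g_1+2\gamma_rC_{jk}|-2\gamma_r|C_{jk}|\big).$$

Since $|E|\le\gamma_b|\hat g_1|$, the function $\Pi$ vanishes on $N\cap\{\hat g_1=0,\ \hat g_2\ge0\}$. Averaging the two entries of the maximum gives $\Pi\ge-\gamma_r\hat g_2$ on $N$. Thus (7) holds for $(\hat g_1,\hat g_2)$.

For small bounds this pair is close to $(g_1,g_2)$, so it has a twisted point in $N$. Lemma 5 applies. ■

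## VI. A Sharp Condition for Zero Gap

We now show when the min-max problem can be solved without the upper bound (5). Consider the terms (4). For a scenario $u$ of perturbed vectors $\bar b_i\in b_i+U_i$ and $\bar r_i\in r_i+U_i'$, put

$$E_u=\tfrac12\sum_iw_i\big(\|\bar b_i\|^2+\|\bar r_i\|^2\big),\qquad M_u=P+\sum_iw_i\bar b_i\bar r_i^T .$$

Then $J_\theta(C)=\max_u(E_u-\langle M_u,C\rangle)$. Relaxing $SO(3)$ to its convex hull, as in [4], gives

$$\min_{X\succeq0,\ \mathrm{tr}X=1}\ \max_u\big(E_u-\langle K(M_u),X\rangle\big).\tag{10}$$

For boxes, one epigraph variable for each pair turns (10) into an SDR with one $4\times4$ block and $64n$ linear inequalities. Define

$$\kappa_\theta=\min_u\big(E_u-\|M_u\|_2\big).$$

**Theorem 4.**

(a) For any compact error sets, (10) has the value $\nu_\theta$ whenever $\nu_\theta\le\kappa_\theta$. If $\nu_\theta<\kappa_\theta$, its unique solution is $qq^T$, where $C(q)$ is the min-max attitude.

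(b) In the setting of Theorem 3(a), and for every $\eta>0$, no SDR is exact on

$$\Theta_\eta=\{\theta=(1,P):\ \nu_\theta\le\kappa_\theta+\eta\|P\|_2\}.$$

*Proof:* (a) Let $C(q)$ minimize $J_\theta$. By the first-order condition for a maximum of affine functions, some convex combination $(E,M)$ of active pairs $(E_u,M_u)$ makes $C(q)$ stationary for $E-\langle M,C\rangle$ on $SO(3)$. Thus $q$ is an eigenvector of $K(M)$ with eigenvalue

$$\lambda=E-\nu_\theta\ge E-\kappa_\theta\ge\|M\|_2 ,$$

where the last step uses convexity of the norm.

A change of frames brings $M$ to $\mathrm{diag}(\sigma_1,\sigma_2,\sigma_3)$ with $\sigma_1\ge\sigma_2\ge|\sigma_3|$. By (1), the two largest eigenvalues of $K(M)$ are $\sigma_1\pm(\sigma_2+\sigma_3)$. Since $\lambda\ge\sigma_1$, it is the largest eigenvalue, and it is simple if $\nu_\theta<\kappa_\theta$.

Every feasible $X$ in (10) therefore has cost at least

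$$E-\langle K(M),X\rangle\ge E-\lambda=\nu_\theta .$$

The matrix $qq^T$ attains this value. If $\lambda$ is simple, no other matrix does.

(b) Suppose that an SDR is exact on $\Theta_\eta$. Take $\mathcal U$ from Lemma 1, $\Pi$ from the proof of Theorem 3(a), and $m,h_\varepsilon$ from Lemma 5.

By (1), $m(q)^2=\lambda_0(1+\langle C_0,C(q)\rangle)$ for some $\lambda_0>0$ and $C_0\in SO(3)$. Up to a constant, $\Pi+\tau h_\varepsilon$ is thus $J_{(1,P)}$ with

$$P=-\tau\big(\lambda_0C_0+o(1)\big)+O(1).$$

Here $o(1)$ refers to $\varepsilon\to0$, and $O(1)$ is independent of $\tau$ and $\varepsilon$.

The least trace of a rotation is $-1$. Hence $-\nu_\theta$, $-\kappa_\theta$ and $\|P\|_2$ all equal $\tau(\lambda_0+o(1))+O(1)$. For a large fixed $\tau$ and all small $\varepsilon$, the parameter lies in $\Theta_\eta$. Lemmas 1 and 5 now contradict each other. ■

**Remark 2.** For boxes and $P=0$, the condition in (a) can be verified from the nominal data. Let $B$ and $R$ have the columns $\sqrt{w_i}\,b_i$ and $\sqrt{w_i}\,r_i$. Let $d_B$ and $d_R$ be their distances to the matrices of rank at most one. Put

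$$e=\min_{C\in SO(3)}\|B-CR\|,\qquad\epsilon_b^2=3\sum_iw_i\gamma_{bi}^2,\qquad\epsilon_r^2=3\sum_iw_i\gamma_{ri}^2 .$$

The triangle inequality and the bound $2\|\bar B\bar R^T\|_2\le\|\bar B\|_2^2+\|\bar R\|_2^2$ for the perturbed matrices give

$$2\nu_\theta\le(e+\epsilon_b+\epsilon_r)^2,\qquad2\kappa_\theta\ge(d_B-\epsilon_b)_+^2+(d_R-\epsilon_r)_+^2 .$$

For example, take two orthogonal unit vectors, unit weights, $e=0$ and a common bound $\gamma$. Then (10) returns the min-max attitude whenever $\gamma<(\sqrt2-1)/\sqrt6\approx0.169$.

## VII. Conclusion

For nondecreasing lower semicontinuous losses of the squared residual, exact relaxations in the sense of Definition 1 exist for all vector data precisely when the loss is concave and piecewise affine. For min-max estimation, every compact semialgebraic error set other than a point rules out exactness in some configuration. In particular, the gap left open in [1] cannot be closed in general by adding variables or constraints that are independent of the weights and the regularizer. When $\nu_\theta\le\kappa_\theta$, a $4\times4$ relaxation already has zero gap for the original min-max problem.

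These results do not exclude relaxations whose size or constraints change with the weights and the regularizer, and they are consistent with exactness on typical instances. Two questions remain open here: the classification of losses when all vectors have unit length, and the smallest size of an SDR whose gap is below a given tolerance.
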